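\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{\bf A Short Proof of the Price of Anarchy Bound for SCALE Routing\\ in Mixed-Autonomy Networks with Affine Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When autonomous cars share roads with selfish human drivers, a planner can route the autonomous cars first in order to limit the cost of selfishness. Kolarich and Mehr bounded the price of anarchy of one such rule, the SCALE Stackelberg strategy, by a four-case formula obtained from several nested optimizations. We give a short proof of their theorem in its original setting. The game is non-atomic, the network is arbitrary, latencies are affine, SCALE routes a fraction $\alpha\in(0,1)$ of every origin/destination demand, and on each link an autonomous car adds between $\mu>0$ and $1$ times the delay that a human-driven car adds. We measure traffic in units of autonomous cars and complete one square. This bounds the price of anarchy by $v^2/(2v-\kappa)$, where $\kappa=\alpha+(1-\alpha)/\mu$ and $v=\max\{\kappa,\,1+\sqrt{1-\alpha}\}$. The new bound is never larger than the earlier one, and it is finite in the region where the earlier one is infinite.
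\end{abstract}

\section{Introduction}
Autonomous cars can follow one another closely, so they congest a road less than human-driven cars do. This advantage need not survive selfish route choice. In~\cite{MH}, it was shown that making some cars autonomous can increase the total delay at equilibrium. In~\cite{LCP18,LCP21}, the price of anarchy of mixed-autonomy networks was bounded in terms of the asymmetry between the two classes, and it was shown that no bound independent of the asymmetry exists.

Autonomous cars can also take directions from a planner, who commits to their routes before the human drivers respond. For a single class of vehicles, such Stackelberg strategies were studied in~\cite{KLO,Rough,KK,BHS,Harks}. Among the simplest is SCALE, which routes a scaled copy of an optimal flow. Under mixed autonomy, altruistic routing was considered for parallel roads in~\cite{Biyik}, and a simultaneous game with altruistic autonomous cars was recently considered in~\cite{YW}. Kolarich and Mehr~\cite{KM} extended SCALE to mixed-autonomy networks of arbitrary geometry with affine latencies and bounded its price of anarchy. Their proof, the only one we know of, maximizes a piecewise function on each link, maximizes again over links, determines a feasible set for an auxiliary parameter, and minimizes over that set case by case.

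In this paper, we prove their theorem under the same assumptions without any of these optimizations. We count a human-driven car as the number of autonomous cars that would cause the same delay. Each latency then depends on a single variable, and the asymmetry survives only as a constant $\kappa$ in the equilibrium inequality. A completed square, adapted from the analysis of approximate equilibria in~\cite{CKS}, gives a one-parameter family of bounds. The three finite expressions of~\cite{KM} turn out to be three members of this family. Its best member is finite for every autonomy fraction in $(0,1)$ and every degree of asymmetry in $(0,1]$.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:prior} states the bound of~\cite{KM} and credits the ideas on which we build. Section~\ref{sec:main} contains the proof, which relies on no outside result, and Section~\ref{sec:conclusion} concludes.

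\section{Mixed-Autonomy Routing Games}\label{sec:model}
We work in the model of~\cite{KM}. A finite directed graph has link set $\mathcal L$ and a set $\mathcal W$ of origin/destination (O/D) pairs. Each pair $w$ has a demand $r_w>0$ and a nonempty set of paths $\mathcal P_w$. A flow is a nonnegative vector indexed by paths, and its value on a link is the sum over the paths through that link. Flows $f^a$ and $f^h$ of autonomous and human-driven cars are feasible if they route $\alpha_w r_w$ and $(1-\alpha_w)r_w$, respectively, for each $w$. Here the fractions $\alpha_w$ are given, and the \emph{network autonomy fraction} is $\alpha=\sum_w\alpha_wr_w/\sum_wr_w\in(0,1)$.

The latency of link $l$ is
\begin{equation}\label{eq:latency}
e_l(f^a_l,f^h_l)=a_lf^a_l+h_lf^h_l+b_l,\qquad 0<a_l\le h_l,\quad b_l\ge0,
\end{equation}
and the latency of a path is the sum over its links. The \emph{degree of asymmetry} of link $l$ is $\mu_l=a_l/h_l$, and $\mu=\min_l\mu_l\in(0,1]$. The social cost is
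\[
C(f^a,f^h)=\sum_{l\in\mathcal L}(f^a_l+f^h_l)\,e_l(f^a_l,f^h_l).
\]
Fix feasible flows $(f^{a*},f^{h*})$ of minimum cost $C^*>0$, and let $x=f^{a*}+f^{h*}$ be the total optimal flow.

\begin{definition}
The \emph{SCALE strategy} is the autonomous flow $s=\alpha x$. An \emph{induced Nash flow} is a human-driven flow $t$ that routes the remaining demand $(1-\alpha)r_w$ of each pair $w$ and uses only paths of $\mathcal P_w$ whose latency under $(s,t)$ is minimum. The \emph{price of anarchy} is $\PoA=C(s,t)/C^*$.
\end{definition}

Thus SCALE serves the same fraction $\alpha$ of every demand, as it does in~\cite{KM}, where the case $\alpha_w=\alpha$ is called a weak Stackelberg strategy. Our proof does not use the way in which the optimum divides each demand between the two classes. All bounds below hold for every choice of optimum and every induced Nash flow. We abbreviate
\begin{equation}\label{eq:kappa}
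\rho=\sqrt{1-\alpha},\qquad \kappa=\alpha+\frac{1-\alpha}{\mu}.
\end{equation}

\section{Prior Work}\label{sec:prior}
We recall the results against which our bound will be compared. If both classes route selfishly and $\mu>1/4$, the price of anarchy is at most $4\mu/(4\mu-1)$~\cite{LCP18}. If there is a single class ($\mu=1$), SCALE has price of anarchy at most $(1+\rho)^2/(1+2\rho)$~\cite{BHS}; see also~\cite{KK}.

For the game of Section~\ref{sec:model}, Theorem~1 of~\cite{KM} asserts that
\begin{equation}\label{eq:KM}
\PoA\le
\begin{cases}
\infty & \text{for } \alpha\le\alpha_0,\\
P_1 & \text{for } \alpha_0<\alpha<\alpha_1,\\
P_* & \text{for } \alpha_1\le\alpha<\alpha_2,\\
P_+ & \text{for } \alpha_2\le\alpha.
\end{cases}
\end{equation}
With $m=\alpha(1-\mu)$, the three finite bounds are
\begin{gather*}
P_1=\frac{m^2-m-2\mu-2\sqrt{\mu^2+m\mu}}{(1-m)^2-4\mu},\qquad
P_*=\frac{1-m}{\mu},\\
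P_+=\frac{2\alpha\mu(1+\rho)-\alpha^2(1-\mu)\mu}{\alpha^2(1-\mu)^2+\alpha(5\mu-1)-2\mu(1-\rho)}.
\end{gather*}
The thresholds, all read as $-\infty$ when $\mu=1$, are
\[
\alpha_0=\frac{1-2\sqrt\mu}{1-\mu},\qquad
\alpha_1=\frac{1-2\sqrt\mu}{(1-\sqrt\mu)^2},\qquad
\alpha_2=\frac{1-2\mu}{(1-\mu)^2}.
\]
The proof in~\cite{KM} uses a different formula for $\alpha_1$ from the one in the statement. We will establish \eqref{eq:KM} for any value of $\alpha_1$, so both versions are covered.

Several of our ingredients have appeared before. Bounding the price of anarchy through the variational inequality for equilibria~\cite{Smith} is a standard method~\cite{CSS}. Its Stackelberg form is the starting point of the $\lambda$-approach of~\cite{BHS,Harks}, which is the approach taken in~\cite{KM}. Two vehicle classes were merged into one in~\cite{MH,LCP21}. Our lower bound on $C^*$, which treats all optimal traffic as autonomous, corresponds to the relaxation in~\cite[Proposition~3]{KM}.

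The closest argument to ours is that of Christodoulou, Koutsoupias and Spirakis~\cite[Theorem~3]{CKS}. They complete a square with a free parameter to show that, in single-class affine games, a flow within a factor $k$ of equilibrium costs at most $kv^2/(2v-k)$ times the optimum whenever $v\ge2$ and $2v>k$. We bring this device to bear on SCALE in three steps:
\begin{enumerate}
\item Express the induced traffic in units of autonomous cars, and show that it satisfies the equilibrium inequality up to the factor $\kappa$.
\item Complete the square on each link. The flow placed there by SCALE extends the range $v\ge2$ to $v\ge1+\rho$.
\item Sum over links to bound the cost of the \emph{optimal} routes at the \emph{induced} latencies. This quantity dominates the social cost, so no leading factor $\kappa$ is lost.
\end{enumerate}

\section{Mixed-Autonomy Stackelberg Routing}\label{sec:main}
Throughout this section, $s$ is the SCALE strategy in the game of Section~\ref{sec:model} and $t$ is an induced Nash flow. Define
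\[
y_l=s_l+\frac{t_l}{\mu_l},\qquad
L_l=e_l(s_l,t_l)=a_ly_l+b_l,\qquad
X=\sum_{l\in\mathcal L}x_lL_l.
\]
Here $y_l$ is the induced traffic in units of autonomous cars, and $X$ is the cost of the optimal routes at the induced latencies. We begin with the only use of the equilibrium condition.

\begin{proposition}\label{prop:eq}
We have $C(s,t)\le X$ and $\sum_l y_lL_l\le\kappa X$.
\end{proposition}
\begin{proof}
The flows $t$ and $(1-\alpha)x$ route the same demands, and $t$ uses only shortest paths for the link lengths $L_l$. Hence $T:=\sum_lt_lL_l\le(1-\alpha)X$. Since $s=\alpha x$ and $\mu_l\ge\mu$,
\[
C(s,t)=\alpha X+T\le X,\qquad
\sum_l y_lL_l\le\alpha X+\frac{T}{\mu}\le\kappa X.\qedhere
\]
\end{proof}

Next, we complete the square.

\begin{proposition}\label{prop:link}
If $v\ge1+\rho$, then on every link
\begin{equation}\label{eq:link}
2v\,x_lL_l\le v^2x_l(a_lx_l+b_l)+y_lL_l.
\end{equation}
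\end{proposition}
\begin{proof}
Since $L_l=a_ly_l+b_l$, the right side minus the left side equals
\[
a_l\,(y_l-vx_l)^2+b_l\,\bigl(y_l-(2v-v^2)x_l\bigr).
\]
Both terms are nonnegative, because $y_l\ge s_l=\alpha x_l$ and $2v-v^2=1-(v-1)^2\le1-\rho^2=\alpha$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a mixed-autonomy routing game with the affine latencies \eqref{eq:latency}, autonomy fraction $\alpha\in(0,1)$ and minimum degree of asymmetry $\mu\in(0,1]$. For every $v\ge1+\rho$ with $2v>\kappa$, the SCALE strategy satisfies
\begin{equation}\label{eq:family}
\PoA\le B(v):=\frac{v^2}{2v-\kappa}.
\end{equation}
In particular, the choice $v=\max\{\kappa,1+\rho\}$ gives
\begin{equation}\label{eq:best}
\PoA\le
\begin{cases}
\kappa & \text{for } \kappa\ge1+\rho,\\[1ex]
\dfrac{\mu(1+\rho)^2}{\mu(1+\rho)^2-\rho^2} & \text{for } \kappa\le1+\rho.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
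Since $a_l\le h_l$, we have $\sum_lx_l(a_lx_l+b_l)\le C^*$. Summing \eqref{eq:link} over links and applying Proposition~\ref{prop:eq} gives
\[
2vX\le v^2C^*+\kappa X.
\]
Therefore $C(s,t)\le X\le B(v)\,C^*$. For \eqref{eq:best}, note that $B(\kappa)=\kappa$ and $2(1+\rho)-\kappa=(1+\rho)^2-\rho^2/\mu$.
\end{proof}

This completes the analysis of the game. To obtain \eqref{eq:KM} exactly as it is printed, it remains only to recognize its three expressions as values of $B$.

\begin{corollary}\label{cor:KM}
Under the assumptions of Theorem~\ref{thm:main},
\begin{enumerate}[label=\alph*)]
\item $\PoA\le P_*$ whenever $\alpha\le\alpha_2$;
\item $\PoA\le P_+$ whenever $\alpha\ge\alpha_2$;
\item $\PoA\le P_1$ whenever $\alpha>\alpha_0$.
\end{enumerate}
In particular, \eqref{eq:KM} holds for any value of $\alpha_1$.
\end{corollary}
\begin{proof}
The difference $\kappa-(1+\rho)=(\rho/\mu)\bigl(\rho(1-\mu)-\mu\bigr)$ has the sign of
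\[
\rho^2(1-\mu)^2-\mu^2=1-2\mu-\alpha(1-\mu)^2.
\]
So the two cases of \eqref{eq:best} are $\alpha\le\alpha_2$ and $\alpha\ge\alpha_2$.

a) We have $P_*=\kappa$ by \eqref{eq:kappa}.

b) Multiply the numerator and denominator of the fraction in \eqref{eq:best} by
\[
g=2(1-\rho)-(1-\mu)(1-\rho)^2=2\mu(1-\rho)+\alpha(1-\mu)>0.
\]
By the first form of $g$ and $(1+\rho)(1-\rho)=\alpha$, the numerator becomes $2\alpha\mu(1+\rho)-\alpha^2(1-\mu)\mu$. Subtracting $\rho^2g=(1-\alpha)g$, with $g$ in its second form, shows that the denominator becomes $\alpha^2(1-\mu)^2+\alpha(5\mu-1)-2\mu(1-\rho)$. Thus the fraction is $P_+$.

c) Put $S=\sqrt{\mu^2+m\mu}\ge\mu$ and $n=2\mu+m$, so that $n^2-4S^2=m^2$. Take $v=1+S/\mu\ge2$. Then
\[
\mu v^2=n+2S,\qquad \mu(2v-\kappa)=n+2S-1.
\]
Multiplying these by $n-2S-1\le m-1<0$ gives $m^2-n-2S$ and $(1-m)^2-4\mu$, which are the numerator and denominator of $P_1$. The condition $\alpha>\alpha_0$ says that $1-m<2\sqrt\mu$, so this denominator is negative and $2v>\kappa$. Hence \eqref{eq:family} applies, with $B(v)=P_1$.
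\end{proof}

\begin{remark}
The identity $B(v)=\kappa+(v-\kappa)^2/(2v-\kappa)$ shows that, on $v>\kappa/2$, the function $B$ is smallest at $v=\kappa$ and increases after that point. So \eqref{eq:best} is the best bound in the family \eqref{eq:family}, and it is never larger than \eqref{eq:KM}. It is also finite for $\alpha\le\alpha_0$. For example, when $\mu=1/9$ and $\alpha=1/4$, the bound \eqref{eq:KM} is infinite, while \eqref{eq:best} gives $\PoA\le7$.
\end{remark}

We close by comparing \eqref{eq:best} with the expected limiting values and the other bounds of Section~\ref{sec:prior}.
\begin{enumerate}[label=\alph*)]
\item As $\alpha\to1$ with $\mu$ fixed, we have $\kappa\to1$ and $\rho\to0$, so the bound tends to $1$.
\item If $\mu>1/4$, then $\kappa\le1/\mu<4$, and the bound is at most $B(2)=4/(4-\kappa)\le4\mu/(4\mu-1)$, the selfish routing bound of~\cite{LCP18}. As $\alpha\to0$, our bound tends to $4\mu/(4\mu-1)$ for $\mu\ge1/2$ and to $1/\mu$ for $\mu\le1/2$.
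\item If $\mu=1$, then $\kappa=1$, and we obtain $B(1+\rho)=(1+\rho)^2/(1+2\rho)$, the single-class bound of~\cite{BHS}.
\end{enumerate}

\section{Conclusion and Future Work}\label{sec:conclusion}
We derived the Kolarich--Mehr bound for SCALE in affine mixed-autonomy networks from one equilibrium inequality and one completed square. The same argument replaces their four cases by two and removes the region in which their bound is infinite. We do not claim that \eqref{eq:best} is tight. The proof compares the induced cost with the cost that the optimal routes would have if all cars were autonomous, so accounting for the human-driven part of the optimum is a natural route to a sharper bound. Since the change of units preserves any latency that is a function of $a_lf^a_l+h_lf^h_l$, it would also be natural to look for an analogue of \eqref{eq:link} for polynomial latencies.

\end{document}
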